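# The Sharp Sparsity Limit for Projection-Based Tests of Linear Models under a Sparse Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based kernel tests for sparse regressions can detect alternatives of size $n^{-1/2}h^{-1/4}$ using only the convergence rate of the parameter estimator. The existing theory requires $sh^{1/2}\log p\to0$, where $s$ is the sparsity, $p$ the dimension and $h$ the bandwidth. We determine how far this can be relaxed for linear models whose sub-Gaussian design satisfies a sparse eigenvalue condition of order $2s$ and is smooth in the tested direction. The alternatives add a $\gamma$-Hölder function of that direction, separated from the $2s$-sparse linear functions. For $\gamma>1/4$, $s\log p=o(n)$, $p\ge\max(n,s^3)$ and a sufficiently large constant in these conditions, the minimax separation rate is
$$n^{-2\gamma/(4\gamma+1)}+\sqrt{s/n}+s\log p/n .$$
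When $h=n^{-2/(4\gamma+1)}$ and $\log^4p=O(n)$, the univariate rate is therefore attainable if and only if $sh^{1/2}=O(1)$. The middle term is unavoidable even when the design distribution is known. Under analogous conditions, the minimax rate for a single regression coefficient is $\sqrt{s/n}+s\log p/n$. The procedures attaining these rates use exhaustive search.

## 1 Introduction

A sparse regression can be estimated under much weaker design conditions than those usually imposed for inference. Estimation needs small groups of predictors to be well conditioned, whereas the theory of debiasing typically asks this of the whole covariance matrix. This paper studies model checking under the weaker condition. Consider the model
$$Y=\beta^\top X+g(T)+\varepsilon,\qquad T=\alpha^\top X,\qquad E(\varepsilon\mid X)=0, \tag{1.1}$$
where $\beta\in\mathbb R^p$ has at most $s$ nonzero entries and $\alpha$ is a given unit vector. The aim is to test whether $g=0$.

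In fixed dimension, local smoothing tests for this purpose include those of Zheng (1996) and Lavergne and Patilea (2008). With one predictor and a $\gamma$-smooth departure, the optimal detection rate is $n^{-1/2}h^{-1/4}$ with $h=n^{-2/(4\gamma+1)}$ (Guerre and Lavergne, 2002; Ingster and Suslina, 2003). For $p>n$, tests have been built from residual prediction (Shah and Bühlmann, 2018; Janková et al., 2020) and from projected empirical processes (Tan, Tang and Zhu, 2026).

Our starting point is Tan, Liu, Peng and Zhu (2024), abbreviated TLPZ. They showed that a kernel statistic along $\alpha$ retains the univariate rate with any estimator that converges at the usual sparse rates. Their null theory assumes
$$sh^{1/2}\log p=o(1),\qquad s^4\log^3p=o(nh),\qquad \log^5p=o(n). \tag{1.2}$$
The first condition makes the entire estimation error $\sqrt{s\log p/n}$ smaller than the departure to be detected. It is natural to ask whether another test could tolerate a much larger error.

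Existing lower bounds do not settle this. For one coefficient, Cai and Guo (2017) obtained the rate $n^{-1/2}+s\log p/n$. Bradic, Fan and Zhu (2022) treated dense coefficients, and Xie and Huang (2026) treated general linear functionals. All three papers bound the full covariance spectrum away from zero. Rates of order $\sqrt{s/(n\log s)}$ arise from matching moments or characteristic functions in sparsity testing and in the estimation of a null location (Cai and Jin, 2010; Carpentier and Verzelen, 2021; Kotekal and Gao, 2025). Adapting that method to our problem leaves a gap of $\log s\log p$ in the admissible sparsity.

This paper closes the gap. Under Conditions (C1)–(C4) of Section 3, with a large enough constant, and for $\gamma>1/4$, $s\log p=o(n)$ and $p\ge\max(n,s^3)$, the minimax separation rate is
$$\rho_n=n^{-1/2}h^{-1/4}+\sqrt{\frac sn}+\frac{s\log p}{n},\qquad h=n^{-2/(4\gamma+1)}. \tag{1.3}$$
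In this class, and in the range $\log^5p=o(n)$, the first two conditions in (1.2) can be replaced by $sh^{1/2}=O(1)$. No test allows more.

Each direction needs a new argument. The upper bound follows the influence of the tested direction through the design and shows that only about $e^{O(s)}$ supports matter, in place of $p^s$. The lower bound uses a sparse nuisance vector to apply a nonlinear map to the rest of the signal. This hides the departure with no logarithmic loss. The same arguments show that, under a sparse eigenvalue condition alone, root-$n$ inference for one coefficient can fail whenever $s\to\infty$, even with a known Gaussian design.

Section 2 constructs the test. Section 3 states the conditions and the main results. Section 4 describes the least favourable designs, and Section 5 concludes. Complete proofs are in the Supplementary Material that follows the references.

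## 2 Projection-based test statistics

We consider departures $g$ that vanish outside $[0,1]$, and test
$$H_0:\ g=0\qquad\text{against}\qquad H_1(\rho):\ \|g\|\ge\rho,$$
where $\|\cdot\|$ is the norm of $L^2[0,1]$. Throughout, $\gamma>1/4$ is fixed, $h$ and $\rho_n$ are as in (1.3), and
$$s\ge1,\qquad p\ge n,\qquad s\log p=o(n). \tag{2.1}$$

We first fix some notation. Put $\lambda=\sqrt{\log p/n}$ and $\|Z\|_P=(EZ^2)^{1/2}$. For $u,v\in\mathbb R^n$, let $\langle u,v\rangle_n=u^\top v/n$, with norm $\|\cdot\|_n$. A vector $d$ is $k$-sparse if $\|d\|_0\le k$. The vector $d_S$ agrees with $d$ on $S$ and is zero elsewhere. Let $\Pi_l$ be the orthogonal projection in $L^2[0,1]$ onto the piecewise polynomials of degree less than $\lceil\gamma\rceil$ on $l$ equal intervals. Functions on $[0,1]$ are extended by zero. Let $J$ be the power of two in $[h^{-1/2},2h^{-1/2})$, and put $k=J^2$.

The test is described for two independent samples $\mathcal D_1,\mathcal D_2$ of size $n$. Applying it to the halves of one sample changes only constants. Write $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$, $\mathbf Y$ and $\boldsymbol\varepsilon$ for the design matrix, responses and errors of $\mathcal D_1$.

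The construction starts by assigning levels to supports. Let $V\subset\mathbb R^n$ be a subspace determined by the design, and put $N=s+\dim V$. For $|S|\le2s$, let $P_S$ be the projection onto
$$V_S=V+\operatorname{span}\{\mathbf x_l:l\in S\}.$$
Choose a $1/2$-net $\mathcal N_S$ of the $\|\cdot\|_n$-unit sphere of $V_S$ with at most $5^{2N}$ points. For $j\ge1$, let $L_j(u)$ contain the indices of the $\min(4^js,p)$ largest values of $|\langle u,\mathbf x_l\rangle_n|$, with ties broken by index. Call $S'$ a *$j$-extension* of $S$ if
$$|S'|\le2s\quad\text{and}\quad S\subset S'\subset S\cup L_j(u)\ \text{ for some }u\in\mathcal N_S .$$
Set $\mathcal F_0=\{\emptyset\}$. For $\ell\ge1$, let $\mathcal F_\ell$ consist of all $j$-extensions of members of $\mathcal F_{\ell-j}$, for $1\le j\le\ell$. The test rests on the following deterministic result.

**Lemma 2.1.** *(i) For every $\ell$, $|\mathcal F_\ell|\le e^{8\ell N}$.*

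*(ii) Suppose that*
$$\|\mathbf Xd\|_n\le B\big(1+\lambda\|d\|_0^{1/2}\big)\|d\|_2\qquad\text{for all }d\in\mathbb R^p. \tag{2.2}$$
*Let $d$ be $2s$-sparse, $a>0$ and $0<\eta\le1$. Then there are $\ell\ge0$ and $S\in\mathcal F_\ell$ such that $w=(a^2+\|d_S\|_2^2)^{1/2}$ satisfies*
$$w\ge a\eta\sqrt{1+\ell},\qquad \|P_S\mathbf Xd_{S^c}\|_n\le8B\big(\eta w+\sqrt s\,\lambda\|d\|_2\big).$$

Thus every sparse vector has a part that interacts little with the remainder, and whose size pays for the level of its support. The count in (i) does not involve $p$.

Call a vector $\mathbf e\in\mathbb R^n$ *admissible* if
$$\max_l|\langle\mathbf x_l,\mathbf e\rangle_n|\le C_1\lambda,\qquad
\|P_S\mathbf e\|_n\le C_1\sqrt{\frac{(1+\ell)N}{n}}\quad\text{for all }\ell\ge0,\ S\in\mathcal F_\ell .$$
Let $\mathcal B(\mathbf Y)$ be the set of $s$-sparse $b$ for which $\mathbf Y-\mathbf Xb$ is admissible. For the goodness-of-fit problem, take $V$ to be the range of $\Pi_J$ evaluated at $T_1,\dots,T_n$. The test has two steps.

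1. Reject $H_0$ if $\mathcal B(\mathbf Y)$ is empty. Otherwise choose $\hat\beta\in\mathcal B(\mathbf Y)$.
2. Let the entries of $\Phi$ form an orthonormal basis of the range of $\Pi_k-\Pi_J$. On $\mathcal D_2$, compute $e_i=Y_i-\hat\beta^\top X_i$ and
$$U_n=\frac1{n(n-1)}\sum_{i\ne j}e_ie_j\,\Phi(T_i)^\top\Phi(T_j).$$
Reject $H_0$ if $U_n>C_2\rho_n^2$.

**Remark 1.** The statistic $U_n$ is that of TLPZ with the smoothing kernel replaced by one that discards low frequencies. Thresholds that grow with the complexity of a subspace are familiar from Baraud, Huet and Laurent (2003). The new ingredient is the family $\mathcal F_\ell$. Lemma 2.1 is similar in spirit to the decay estimates for inverses of band matrices of Demko, Moss and Smith (1984), although here the Gram matrix is neither banded nor invertible.

## 3 Main results

### 3.1 Size and power of the test

Fix $M\ge1$. Let $\mathcal H$ be the Hölder ball of functions on $[0,1]$ whose derivatives of orders $0,\dots,r=\lceil\gamma\rceil-1$ are bounded by $M$, the last being $(\gamma-r)$-Hölder with constant $M$. We use the following conditions, in which $v$ ranges over all unit vectors.

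(C1) $\|v^\top X\|_{\psi_2}\le M$, and the conditional $\psi_2$-norm of $\varepsilon$ given $X$ is at most $M$.

(C2) $\|d^\top X\|_P\ge\|d\|_2/M$ for every $2s$-sparse $d$.

(C3) On $[0,1]$, $T$ has a density $f\in\mathcal H$ with $f\ge1/M$. The function $t\mapsto f(t)E(v^\top X\mid T=t)$ belongs to $\mathcal H$. For $t\in[0,1]$, the conditional $\psi_2$-norm of $v^\top X$ given $T=t$ is at most $M$.

(C4) $g\in\mathcal H$, and $\|g(T)-d^\top X\|_P\ge\|g\|/M$ for every $2s$-sparse $d$.

Condition (C1) corresponds to (A2) of TLPZ, with a conditional bound on the errors. Condition (C2) is the standard quantitative form of identifiability for an $s$-sparse vector. Under it, best subset selection attains the rates required in their (A1) (Raskutti, Wainwright and Yu, 2011). For $\gamma=1$, the smoothness in (C3) corresponds to their (A5) in the tested direction. Condition (C4) says that a change of sparse parameter cannot absorb the departure.

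Let $\mathcal P_0$ and $\mathcal P_1(\rho)$ be the laws satisfying (1.1) and (C1)–(C4) under $H_0$ and $H_1(\rho)$, respectively. The risk of a test $\phi$ is
$$\sup_{P\in\mathcal P_0}P(\phi=1)+\sup_{P\in\mathcal P_1(\rho)}P(\phi=0).$$
Write $\mathcal R_n(\rho)$ for its infimum over all tests based on $n$ independent observations.

**Theorem 3.1.** *Assume (2.1). For every $\tau\in(0,1)$ there are constants $C_1,C_2,C_*$, depending only on $(\gamma,M,\tau)$, such that the test of Section 2 has risk at most $\tau+o(1)$ at separation $C_*\rho_n$.*

### 3.2 Limits on the power of any test

From now on, $M_0$ denotes a sufficiently large constant depending only on $\gamma$.

**Theorem 3.2.** *Assume (2.1) and $M\ge M_0$. For every $\tau\in(0,1)$ there is $c>0$ such that the following hold.*

*(1) We have*
$$\liminf_{n\to\infty}\mathcal R_n\Big(c\big\{n^{-1/2}h^{-1/4}+\sqrt{s/n}\big\}\Big)\ge1-\tau .$$
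*This remains true when the law of $X$ is a suitable known distribution, the errors are standard normal, and (C2) and (C4) hold with $4s$ in place of $2s$.*

*(2) If also $p\ge s^3$, then $\liminf_n\mathcal R_n(c\rho_n)\ge1-\tau$.*

The first and third terms of $\rho_n$ come from the arguments of Ingster and of Cai and Guo (2017), respectively. The term $\sqrt{s/n}$ is the new one, and it determines the sparsity limit.

**Corollary 3.1.** *Assume (2.1), $M\ge M_0$ and $\log^4p=O(n)$. Then*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\mathcal R_n(Cn^{-1/2}h^{-1/4})=0\quad\Longleftrightarrow\quad sh^{1/2}=O(1).$$
*If $sh^{1/2}\to\infty$, then $\mathcal R_n(Cn^{-1/2}h^{-1/4})\to1$ for every $C>0$.*

For example, let $\gamma=1$ and $\log p=n^{1/10}$. Then (1.2) allows $s=o(n^{3/40})$, while the exact limit is $s=O(n^{1/5})$.

Up to a factor $\log s$, the sparsity limit persists for isotropic designs.

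**Theorem 3.3.** *Assume (2.1), $M\ge M_0$ and $s\to\infty$, and fix an integer $L\ge2$. Restrict both hypotheses to laws with $EXX^\top=I_p$ for which (C4) holds with $Ls$ in place of $2s$. For some $c>0$, the minimax risk at separation $c\sqrt{s/(n\log s)}$ tends to one.*

The next result explains what is needed to remove $\log p$. For residuals $e_i$ and $K_{ij}=K\{(T_i-T_j)/h\}$, the statistic of TLPZ is
$$\hat T_n^\alpha=\frac{\sum_{i\ne j}e_ie_jK_{ij}}{\big(2\sum_{i\ne j}e_i^2e_j^2K_{ij}^2\big)^{1/2}} .$$

**Proposition 3.1.** *Assume (2.1) and $M\ge M_0$.*

*(1) Let $K$ be a bounded symmetric density, and compute $\hat T_n^\alpha$ from the Lasso with penalty $C\lambda$, where $C$ is a sufficiently large constant. If $sh^{1/2}\log p\to\infty$, there are laws in $\mathcal P_0$ under which the Lasso satisfies (A1) of TLPZ but $\hat T_n^\alpha\to\infty$ in probability.*

*(2) Let $p\ge s^3$, and impose (C1) and (C3) only for $2s$-sparse $v$. For some $c>0$, the minimax risk at separation $c\sqrt{s\log p/n}$ then tends to one.*

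**Remark 2.** The lower bounds concern the sparse null hypothesis. The alternatives that produce the term $\sqrt{s/n}$, and those in Theorem 3.3, are separated from sparse linear functions but not from dense ones. Also, TLPZ state (A5) for all projections at once, whereas our designs satisfy the smoothness condition in the tested direction. We do not claim these two lower bounds under smoothness in every direction, or under separation from all linear functions.

### 3.3 A single coefficient

Consider the model $Y=\theta Z+\beta^\top X+\varepsilon$ with $\|\beta\|_0\le s$ and $E(\varepsilon\mid Z,X)=0$. Let $\mathcal Q$ be the class of laws for which (C1) holds with $(Z,X)$ in place of $X$, and
$$\|tZ+d^\top X\|_P\ge(t^2+\|d\|_2^2)^{1/2}/M\qquad\text{for all }t\in\mathbb R\text{ and all }2s\text{-sparse }d .$$
Put $r_n=\sqrt{s/n}+s\log p/n$.

**Theorem 3.4.** *Assume (2.1), and let $\tau\in(0,1)$.*

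*(1) There are an estimator $\hat\theta$ and a constant $C$ such that $\sup_{\mathcal Q}P(|\hat\theta-\theta|>Cr_n)\le\tau+o(1)$.*

*(2) If $M\ge M_0$ and $p\ge s^3$, then for some $c>0$ every test of $\theta=0$ against $|\theta|\ge cr_n$ has risk at least $1-\tau-o(1)$ over $\mathcal Q$. With $\sqrt{s/n}$ in place of $r_n$, this holds without $p\ge s^3$, for a known Gaussian design and standard normal errors.*

Weakening a full eigenvalue bound to a sparse one thus replaces the term $n^{-1/2}$ of Cai and Guo (2017) by exactly $\sqrt{s/n}$.

## 4 Least favourable designs

The lower bounds are first established in a Gaussian sequence model.

**Lemma 4.1.** *There is an absolute constant $\kappa_0>0$ with the following property. For every $\tau\in(0,1)$ there are $\sigma>0$ and $s_0$ such that, for $s\ge s_0$, one can find $m\in[4s,5s]$, $z\in\mathbb R^m$ and $A\in\mathbb R^{m\times2m}$ satisfying:*

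*(i) $\|z\|_2\le3$, $\|A\|_{\rm op}\le4$, and $\|tz+Ad\|_2\ge\kappa_0(t^2+\|d\|_2^2)^{1/2}$ for all $t\in\mathbb R$ and all $4s$-sparse $d$.*

*(ii) There are priors $\pi_0,\pi_1$ on $s$-sparse vectors such that the two laws of*
$$y=\theta_iz+Ab+\sigma\xi,\qquad b\sim\pi_i,\quad\xi\sim N(0,I_m),$$
*with $\theta_0=0$ and $\theta_1=\sqrt{m/199}$, are within $\tau$ in total variation.*

The matrix is $A=(Q,I_m)$ with $Q$ Gaussian. The first block of $b$ turns $\theta_iz$ into $Qa$, where $a$ is a random centred vector. The second block changes $Qa$ into $F(Qa)$, where $F$ acts on each coordinate by
$$F(x)=\begin{cases}x,&|x|\le x_*,\\[2pt]-\operatorname{sgn}(x)\sqrt{-2\log(1-e^{-x^2/2})},&|x|>x_*,\end{cases}\qquad x_*=\sqrt{2\log2}. \tag{4.1}$$
For a standard normal $G$,
$$|F|\le x_*,\qquad P\{F(G)\ne G\}=0.2390\ldots,\qquad E\{G\mid F(G)\}=0 . \tag{4.2}$$
The second property keeps $b$ sparse. The third makes $y$ nearly independent of $Q$ under both hypotheses.

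The constant $0.239$ is the threshold for linear programming decoding found by Dwork, McSherry and Talwar (2007). In both settings it is the fraction of Gaussian coordinates that carries half of the $\ell_1$-mass. The second moment calculation for an observation with $E(G\mid y)=0$ follows work on weak recovery in single-index models (Mondelli and Montanari, 2019; Damian et al., 2024). Our contribution is to produce such an observation inside a linear model, through a sparse nuisance vector, while preserving the sparse eigenvalues.

## 5 Conclusion

Under (C1)–(C4) with $M\ge M_0$, and for $\log^4p=O(n)$, a given projection can be tested at the univariate rate exactly when $sh^{1/2}=O(1)$. In this class, the first condition of TLPZ has the correct dependence on sparsity and bandwidth, and its dependence on dimension can be removed.

Our upper bound is for linear models with departures along the tested direction. The test uses $s$, $\gamma$ and $M$, is conservative, and requires exhaustive search. Extensions to other links and to efficient algorithms remain open. We also do not know whether the lower bound $\sqrt{s/n}$ holds without a logarithmic loss when the eigenvalue conditions have order $Ls$ for large $L$.

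## Supplementary Material

The constants $c,C$ may change from line to line and do not depend on $n$, $p$, $s$ or the law within the class. We use Bernstein's inequality, volumetric nets and the norm bound for Gaussian matrices as in Vershynin (2018).

### S.1 Proof of Lemma 2.1

(i) A set has at most $5^{2N}(e4^j/2)^{2s}\le e^{7jN}$ $j$-extensions. By induction,
$$|\mathcal F_\ell|\le\sum_{j=1}^{\ell}e^{8(\ell-j)N+7jN}\le e^{8\ell N}\sum_{j\ge1}e^{-j}\le e^{8\ell N}.$$

(ii) Let $D$ be the support of $d$. Among the pairs $(\ell,S)$ with $S\in\mathcal F_\ell$ and $S\subset D$, choose one that maximizes
$$\frac{a^2+\|d_S\|_2^2}{1+\eta^2\ell}.$$
A maximizer exists because only the smallest level of each set matters. Comparison with $(0,\emptyset)$ gives $w^2\ge a^2(1+\eta^2\ell)\ge a^2\eta^2(1+\ell)$.

If $V_S=\{0\}$, the second inequality is trivial. Otherwise there is $u\in\mathcal N_S$ with
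$$\|P_S\mathbf Xd_{S^c}\|_n\le2\langle u,\mathbf Xd_{S^c}\rangle_n .$$
Put $L_0(u)=\emptyset$ and $D_j=(D\setminus S)\cap\{L_j(u)\setminus L_{j-1}(u)\}$. These sets partition $D\setminus S$. Each $S\cup D_j$ is a $j$-extension of $S$ contained in $D$. Maximality gives
$$\frac{w^2+\|d_{D_j}\|_2^2}{1+\eta^2(\ell+j)}\le\frac{w^2}{1+\eta^2\ell},\qquad\text{so}\qquad\|d_{D_j}\|_2\le\eta w\sqrt j . \tag{S.1}$$

By (2.2) and duality, $\sum_{l\in I}\langle u,\mathbf x_l\rangle_n^2\le B^2(1+\lambda|I|^{1/2})^2$ for every index set $I$. For $j\ge2$ and $l\notin L_{j-1}(u)$, taking $I=L_{j-1}(u)$ yields
$$|\langle u,\mathbf x_l\rangle_n|\le B(2^{1-j}s^{-1/2}+\lambda).$$
Since $|D_j|\le2s$, it follows that
$$|\langle u,\mathbf Xd_{D_j}\rangle_n|\le B2^{3/2-j}\|d_{D_j}\|_2+B\lambda\|d_{D_j}\|_1,\qquad j\ge2 .$$
For $j=1$, (2.2) gives the bound $B(1+\sqrt{2s}\,\lambda)\|d_{D_1}\|_2$. Sum over $j$, using (S.1) and $\sum_j2^{-j}\sqrt j\le\sqrt2$, to obtain
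$$\langle u,\mathbf Xd_{S^c}\rangle_n\le4B\eta w+2B\sqrt{2s}\,\lambda\|d\|_2 .$$
This proves the second inequality. ∎

### S.2 Two auxiliary lemmas

**Lemma S.1.** *Let $\mathbf Y=\mathbf X\beta+\mathbf g+\boldsymbol\varepsilon$, where $\beta$ is $s$-sparse and $\boldsymbol\varepsilon$ is admissible. Assume (2.2). Suppose that for some $a\ge0$ and $0<\kappa\le B$,*
$$\|\mathbf g\|_n\le Ba,\qquad\|\mathbf g+\mathbf Xd\|_n\ge\kappa(a^2+\|d\|_2^2)^{1/2}\quad\text{for all }2s\text{-sparse }d. \tag{S.2}$$
*There are $c,C>0$, depending only on $(B,\kappa,C_1)$, such that if $\sqrt s\,\lambda\le c$ and $b\in\mathcal B(\mathbf Y)$, then*
$$\|b-\beta\|_2\le C(\sqrt s\,\lambda+a), \tag{S.3}$$
$$a\le C\Big(\sqrt{N/n}+s\lambda^2+\inf_{v\in V}\|\mathbf g-v\|_n\Big). \tag{S.4}$$

*Proof.* Put $d=\beta-b$ and $\mathbf e=\mathbf Y-\mathbf Xb$, so that $\mathbf g+\mathbf Xd=\mathbf e-\boldsymbol\varepsilon$. Applying (S.2) to large multiples of $d$ shows that $\|\mathbf Xd\|_n\ge\kappa\|d\|_2$. Both $\mathbf e$ and $\boldsymbol\varepsilon$ are admissible, so
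$$\|\mathbf Xd\|_n^2\le2C_1\lambda\sqrt{2s}\,\|d\|_2+Ba\|\mathbf Xd\|_n .$$
This gives (S.3).

For (S.4), assume $a>0$ and apply Lemma 2.1 with $\eta=\kappa/(16B)$. For the resulting set $S$,
$$\mathbf g+\mathbf Xd_S=P_S(\mathbf e-\boldsymbol\varepsilon)+(I-P_S)\mathbf g-P_S\mathbf Xd_{S^c}.$$
Write $\Delta=\inf_{v\in V}\|\mathbf g-v\|_n$. Take norms and use (S.2), admissibility and $\sqrt{1+\ell}\le w/(a\eta)$. This gives
$$\kappa w\le\frac{2C_1w}{a\eta}\sqrt{\frac Nn}+\Delta+\frac{\kappa w}2+8B\sqrt s\,\lambda\|d\|_2 .$$
Multiplying by $a/w\le1$, we find
$$\frac{\kappa a}2\le\frac{2C_1}{\eta}\sqrt{\frac Nn}+\Delta+8B\sqrt s\,\lambda\|d\|_2 .$$
Insert (S.3) and absorb the term $C\sqrt s\,\lambda a$ on the left. ∎

**Lemma S.2.** *Assume (2.1) and (C1)–(C4). Put $a=\|g\|$ and $\mathbf g=(g(T_i))_{i\le n}$, and suppose that $a=0$ or $a\ge\rho_n$. There are $B,\kappa$ depending only on $(\gamma,M)$, and $C_1$ depending also on $\tau$, such that with probability at least $1-\tau/4-o(1)$ the vector $\boldsymbol\varepsilon$ is admissible, (2.2) and (S.2) hold, and*
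$$\inf_{v\in V}\|\mathbf g-v\|_n\le\sqrt M\,\|g-\Pi_Jg\|+o(1)\,a . \tag{S.5}$$
*The $o(1)$ terms are uniform over the class.*

*Proof.* For a unit vector $d$, Bernstein's inequality gives
$$\big|\|\mathbf Xd\|_n^2-\|d^\top X\|_P^2\big|\le C(\sqrt{t/n}+t/n)$$
with probability at least $1-2e^{-t}$. For each $q\le p$, apply this with $t=Cq\log p$ on a $1/4$-net of every $q$-dimensional coordinate sphere. A union bound shows that, with probability $1-o(1)$, (2.2) holds and
$$\big|\|\mathbf Xd\|_n^2-\|d^\top X\|_P^2\big|\le o(1)\|d\|_2^2\qquad\text{for all }2s\text{-sparse }d. \tag{S.6}$$
With (C2), this gives (S.2) when $a=0$.

Now let $a\ge\rho_n$, so that $na^2\to\infty$. The functions $g$ and $g-\Pi_Jg$ are uniformly bounded and have norm at most $a$. Their squared empirical norms therefore have variance at most $Ca^2/n=o(a^4)$. Chebyshev's inequality yields (S.5) and $\|\mathbf g\|_n^2=\|g(T)\|_P^2+o_p(a^2)$.

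For the cross term, put $\nu(t)=E(X\mid T=t)$. By (C3), $\|\nu(t)\|_2\le C$ on $[0,1]$. Hence
$$E\Big\|\frac1n\sum_ig(T_i)\nu(T_i)-E\{g(T)X\}\Big\|_2^2\le\frac{Ca^2}n .$$
Given the $T_i$, the conditional sub-Gaussian bound in (C3) shows that
$$\Big\|\frac1n\sum_ig(T_i)\{X_i-\nu(T_i)\}\Big\|_\infty\le C\lambda\|\mathbf g\|_n$$
with probability $1-o(1)$. Since $\sqrt s\,\lambda\to0$, these bounds and (S.6) imply
$$\|\mathbf g+\mathbf Xd\|_n^2=\|g(T)+d^\top X\|_P^2+o_p(1)(a^2+\|d\|_2^2),$$
uniformly over $2s$-sparse $d$. By (C4), $a\le M\|g(T)+d^\top X\|_P$. By (C2), $\|d\|_2\le M(\|g(T)+d^\top X\|_P+\sqrt M\,a)$. This proves (S.2).

Finally, condition on the design, which fixes every $\mathcal F_\ell$. As $\dim V_S\le2N$, a net argument gives
$$P\big\{\|P_S\boldsymbol\varepsilon\|_n>C\sqrt{(N+t)/n}\ \big|\ \mathbf X\big\}\le e^{-t}.$$
For $S\in\mathcal F_\ell$, take $t=9(1+\ell)N+\log(4/\tau)$. By Lemma 2.1(i), the failure probabilities sum to at most $\tau/4$. On (2.2) the columns have bounded norm, so $\max_l|\langle\mathbf x_l,\boldsymbol\varepsilon\rangle_n|\le C\lambda$ with probability $1-o(1)$. ∎

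### S.3 Proof of Theorem 3.1

The choice of $J$ gives $k^{-\gamma}=J^{-2\gamma}\asymp\sqrt{J/n}\asymp n^{-1/2}h^{-1/4}$. Also $N\le s+\lceil\gamma\rceil J$ and $J^{-\gamma}\sqrt s\,\lambda\le J^{-2\gamma}+s\lambda^2$. Thus
$$\sqrt{N/n}+k^{-\gamma}+J^{-\gamma}\sqrt s\,\lambda\le C\rho_n,\qquad k/n^2\le C\rho_n^4 . \tag{S.7}$$
By Taylor's theorem, $\|u-\Pi_lu\|\le Cl^{-\gamma}$ for $u\in\mathcal H$.

Condition on $\mathcal D_1$ in the event of Lemma S.2, and suppose that $\mathcal B(\mathbf Y)$ is not empty. Put $d=\beta-\hat\beta$ and $a=\|g\|\le M$. By (S.3), $\|d\|_2\le C$. For a new observation let $\xi=(Y-\hat\beta^\top X)\Phi(T)$, and put $\mu=\|E\xi\|_2$. Conditions (C1) and (C3) give $E\xi\xi^\top\preceq CI$, and $\xi$ has dimension at most $Ck$. The Hoeffding decomposition then yields
$$EU_n=\mu^2,\qquad\operatorname{var}U_n\le C\Big(\frac k{n^2}+\frac{\mu^2}n\Big)\le C(\rho_n^4+\mu^2\rho_n^2). \tag{S.8}$$
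Here $\mu=\|(\Pi_k-\Pi_J)(fg+f\,d^\top\nu)\|$. By (C3), (S.3) and (S.7),
$$\|(\Pi_k-\Pi_J)(f\,d^\top\nu)\|\le CJ^{-\gamma}\|d\|_2\le C\rho_n+o(1)\,a . \tag{S.9}$$

Under $H_0$, we have $\beta\in\mathcal B(\mathbf Y)$, so the first step does not reject. Moreover $\mu\le C\rho_n$. By (S.8), the second step rejects with probability at most $\tau/4$ when $C_2$ is large.

Under $H_1(C_*\rho_n)$, only the case of a nonempty $\mathcal B(\mathbf Y)$ needs attention. For large $C_*$, (S.4) and (S.5) force $\|g-\Pi_Jg\|\ge ca$. Since $\|g-\Pi_kg\|\le C\rho_n$, the function $g_*=(\Pi_k-\Pi_J)g$ satisfies $\|g_*\|\ge ca/2$.

Let $f_J$ be the function obtained by averaging $f$ on each of the $J$ intervals. Then $\|f-f_J\|_\infty=o(1)$. The product $f_J\Pi_Jg$ lies in the range of $\Pi_J$, so it is orthogonal to $g_*$. Writing $g=g_*+\Pi_Jg+(g-\Pi_kg)$, we get
$$\int_0^1g_*fg\ \ge\ \|g_*\|\big\{\|g_*\|/M-o(1)\,a-C\rho_n\big\}.$$
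The left side is at most $\|g_*\|\,\|(\Pi_k-\Pi_J)(fg)\|$. With (S.9), this gives $\mu\ge c'a$ for large $C_*$, where $c'$ does not depend on $C_*$. By (S.8) and Chebyshev's inequality, $P(U_n\le C_2\rho_n^2)\le\tau/4$ once $C_*$ is large enough. Adding the exceptional probability of Lemma S.2 under each hypothesis completes the proof. ∎

### S.4 Proof of Lemma 4.1

*Step 1: the map $F$.* The first two statements in (4.2) follow from (4.1). For $|x|>x_*$, the value $v=F(x)$ has the opposite sign to $x$ and satisfies $e^{-v^2/2}+e^{-x^2/2}=1$. Thus $F$ maps $\{|x|>x_*\}$ bijectively onto $\{0<|v|<x_*\}$, and $|x|\varphi(x)|dx|=|v|\varphi(v)|dv|$, where $\varphi$ is the standard normal density. For every bounded $u$,
$$\int_{|x|>x_*}x\,u(F(x))\varphi(x)\,dx=-\int_{|v|\le x_*}v\,u(v)\varphi(v)\,dv .$$
Hence $E\{Gu(F(G))\}=0$, which is the third statement.

*Step 2: the matrix.* Let $m=400\lfloor s/98\rfloor$. Then $0.245m\le s$, and $4s\le0.99m$ for large $s$. Let $Q$ be an $m\times m$ matrix with independent $N(0,1/m)$ entries, and put
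$$A=(Q,I_m),\qquad z=Q\mathbf 1/\sqrt m .$$
We have $\|Q\|_{\rm op}\le3$ with probability tending to one as $s\to\infty$, which gives the upper bounds in (i).

Fix $I_1,I_2\subset\{1,\dots,m\}$ with $|I_1|+|I_2|\le0.99m$. Let $\mathcal U$ be the span of $\mathbf 1$ and the coordinate vectors indexed by $I_1$. Let $Q'$ consist of the $r=m-|I_2|\ge|I_1|+m/100$ rows of $Q$ outside $I_2$. For a unit vector $v$, bounding the Gaussian density by its maximum gives
$$P(\|Q'v\|_2\le4\epsilon)\le(4\epsilon\sqrt{em/r})^r\le(70\epsilon)^r .$$
The unit sphere of $\mathcal U$ has an $\epsilon$-net with at most $(3/\epsilon)^{|I_1|+1}$ points. The union bound over these points and over $I_1,I_2$ is at most $840^m\epsilon^{m/100-1}$. This tends to zero for a small absolute $\epsilon$. Therefore, with probability tending to one, $\|Q'v\|_2\ge\epsilon\|v\|_2$ for all $I_1,I_2$ and all $v\in\mathcal U$.

Let $d=(d_1,d_2)$ be $4s$-sparse and put $v=t\mathbf 1/\sqrt m+d_1$, so that $tz+Ad=Qv+d_2$. On the event just described, $\|v\|_2\le\|tz+Ad\|_2/\epsilon$. At least $m/100$ entries of $v$ equal $t/\sqrt m$. Hence
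$$|t|\le10\|v\|_2,\qquad\|d_1\|_2\le11\|v\|_2,\qquad\|d_2\|_2\le\|tz+Ad\|_2+3\|v\|_2 .$$
So (i) holds with probability tending to one.

*Step 3: the priors.* Define two vectors in $\mathbb R^m$:

- $a^{(0)}$ has $m/400$ entries $\sqrt{200}$, $m/400$ entries $-\sqrt{200}$, and all other entries $t_0=0$;
- $a^{(1)}$ has $m/200$ entries $-\sqrt{199}$, and all other entries $t_1=1/\sqrt{199}$.

Both have sum zero and squared norm $m$. Under hypothesis $i$, let $a$ be a uniform random permutation of $a^{(i)}$, independent of $Q$, and set
$$b=\big(a-t_i\mathbf 1,\ F(Qa)-Qa\big).$$
Since $\theta_i=t_i\sqrt m$, we have $\theta_iz+Ab=F(Qa)$. The first block of $b$ has $m/200$ nonzero entries. Given $a$, the vector $Qa$ is $N(0,I_m)$. By (4.2), the second block has at most $0.24m$ nonzero entries with probability tending to one. Thus $P(\|b\|_0>s)\to0$.

*Step 4: the second moment.* Let $\mathbb P_i$ be the joint law of $(Q,y)$ under hypothesis $i$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put
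$$q(y)=E\varphi_\sigma(y-F(G)),\qquad\Lambda(x,y)=\varphi_\sigma(y-F(x))/q(y).$$
Let $\mathbb P_*$ be the law under which $Q$ has the same distribution and the $y_j$ are independent with density $q$, independently of $Q$. For two independent copies $a,a'$, put $\varrho=a^\top a'/m$. Independence of the rows gives
$$1+\chi^2(\mathbb P_i\,\|\,\mathbb P_*)=E_{a,a'}\Big[\int E\{\Lambda(G,y)\Lambda(G',y)\}\,q(y)\,dy\Big]^m,$$
where $G,G'$ are standard normal with correlation $\varrho$.

For each $y$, the function $\Lambda(\cdot,y)$ has Gaussian mean one. By Step 1, its first Hermite coefficient is zero. Its Hermite expansion therefore gives
$$E\{\Lambda(G,y)\Lambda(G',y)\}\le1+\varrho^2\operatorname{var}\Lambda(G,y).$$
By convexity of the $\chi^2$-divergence and $|F|\le x_*$,
$$\int\operatorname{var}\Lambda(G,y)\,q(y)\,dy=E\,\chi^2\big(N(F(G),\sigma^2)\,\|\,q\big)\le e^{4x_*^2/\sigma^2}-1=:\delta .$$
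Hence $1+\chi^2(\mathbb P_i\,\|\,\mathbb P_*)\le E\exp(\delta m\varrho^2)$.

Now $a^\top a'=a^\top(a'-t_i\mathbf 1)$. Given $a'$, this is a combination, with bounded coefficients, of at most two sums sampled without replacement from a bounded centred population. Hoeffding (1963, Theorem 4) shows that the expectation of a convex function of such a sum is at most its value under sampling with replacement. Consequently $\|\sqrt m\,\varrho\|_{\psi_2}\le C$. For large $\sigma$, it follows that $\chi^2(\mathbb P_i\,\|\,\mathbb P_*)\le C\delta$ for both $i$, and so $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C/\sigma$.

*Step 5: fixing $Q$.* Let $\mathbb P_i^Q$ be the conditional law of $y$ given $Q$. By Steps 2–4,
$$E_Q\Big[\mathrm{TV}(\mathbb P_0^Q,\mathbb P_1^Q)+\sum_{i=0}^1P_i(\|b\|_0>s\mid Q)+\mathbb 1\{\text{(i) fails}\}\Big]\le\frac C\sigma+o(1).$$
Choose $\sigma$ and $s_0$ so that the right side is less than $\tau$. For some $Q$ the bracket is at most $\tau<1$, so (i) holds for this $Q$. Let $\pi_i$ be the law of $b$ given this $Q$ and given $\|b\|_0\le s$. The conditioning changes each mixture by at most the probability removed, which proves (ii). ∎

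### S.5 Proofs of Theorem 3.2 and Corollary 3.1

The minimax risk is at least one minus the total variation distance between any mixture of null laws and any mixture of alternative laws. We treat the three terms of $\rho_n$ separately and, for each $n$, use the largest relevant one.

Take $\alpha$ to be the first coordinate vector and $T\sim N(0,1)$. Fix an infinitely differentiable function $R$, supported in $(0,1)$, with
$$ER(T)=E\{TR(T)\}=0,\qquad ER^2(T)=1 .$$
In every design in this subsection, $v^\top X$ is a combination of $T$ and $R(T)$ with bounded coefficients, plus a Gaussian variable of bounded variance independent of $T$. Thus (C1) and (C3) hold for $M\ge M_0$.

*The term $\sqrt{s/n}$.* If $s<s_0$, this term is dominated by the first, so assume $s\ge s_0$. Take $m,z,A,\sigma$ from Lemma 4.1 and put $\bar z=z/\|z\|_2$. With independent standard Gaussian vectors $G\in\mathbb R^m$ and $G'\in\mathbb R^{p-2m-1}$, define
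$$\zeta=R(T)\bar z+(I-\bar z\bar z^\top)G,\qquad X=(T,\ A^\top\zeta,\ G').$$
Then $E\zeta\zeta^\top=I_m$, $E(T\zeta)=0$ and $z^\top\zeta=\|z\|_2R(T)$. For $d=(d_1,d_2,d_3)$,
$$\|tz^\top\zeta+d^\top X\|_P^2=d_1^2+\|tz+Ad_2\|_2^2+\|d_3\|_2^2 .$$
By Lemma 4.1(i), (C2) holds with order $4s$, and so does the inequality in (C4) for every multiple of $R$.

Put $c_n=1/(3\sigma\sqrt n)$. Under hypothesis $i$, draw $b\sim\pi_i$ and let
$$\beta=(0,c_nb,0),\qquad g=c_n\theta_i\|z\|_2R,\qquad\varepsilon\sim N(0,1).$$
For $i=0$ this is a null law. For $i=1$ we have $\|g\|\asymp\sqrt{s/n}$, and $g\in\mathcal H$ for large $n$. In both cases $Y=c_n\zeta^\top(\theta_iz+Ab)+\varepsilon$.

Let $\boldsymbol\zeta$ be the $n\times m$ matrix with rows $\zeta_j^\top$. Since $m=o(n)$, we have $\|\boldsymbol\zeta\|_{\rm op}\le3\sqrt n$ with probability $1-o(1)$. On this event, the responses can be generated from the observation $y$ of Lemma 4.1 by
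$$\mathbf Y=c_n\boldsymbol\zeta y+\Big(I_n-\frac{\boldsymbol\zeta\boldsymbol\zeta^\top}{9n}\Big)^{1/2}\xi',\qquad\xi'\sim N(0,I_n).$$
This map does not depend on $i$. The two mixtures are therefore within $\tau+o(1)$ in total variation.

*The term $n^{-1/2}h^{-1/4}$.* This is Ingster's argument. Let $X\sim N(0,I_p)$, $\beta=0$ and $\varepsilon\sim N(0,1)$. With independent random signs $\omega_j$, put
$$g(t)=a\sum_{j=1}^k\omega_jR(kt-j+1),\qquad a=c_0k^{-\gamma}.$$
Then $\|g\|=a\|R\|$, and $g\in\mathcal H$ for small $c_0$. Since $g$ vanishes on the negative axis,
$$\|g(T)-d^\top X\|_P\ge\max\big\{|d_1|/\sqrt2,\ \|g(T)\|_P-|d_1|\big\}\ge c\|g\|$$
for every $d$, which verifies (C4).

Because $n/k$ grows as a power of $n$, each of the $k$ intervals contains at most $n/k$ observations with probability $1-o(1)$. Given such a design, the second moment of the likelihood ratio against $g=0$ is
$$\prod_{j=1}^k\cosh\Big\{a^2\sum_iR^2(kT_i-j+1)\Big\}\le\exp(Ca^4n^2/k)\le\exp(Cc_0^4).$$
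Taking $c_0$ small completes the proof of part (1).

*The term $s\log p/n$.* We adapt the construction of Cai and Guo (2017). Let $u\in\mathbb R^{p-1}$ equal $s^{-1/2}$ on a uniform random set of size $s$, and zero elsewhere. For an independent copy $u'$, the overlap $su^\top u'$ is hypergeometric. Hoeffding's comparison gives, for $p\ge s^3$,
$$E\exp\Big(\frac{s\log p}6\,u^\top u'\Big)\le\Big(1+\frac{sp^{1/6}}{p-1}\Big)^s\longrightarrow1 . \tag{S.10}$$

Let $T$, $Y$ and $G\in\mathbb R^{p-1}$ be independent and standard Gaussian, and put $X=(T,W)$. Under the null let $W=G$. Under the alternative let
$$W=G+a\{Y+R(T)\}u,\qquad a^2=c_0s\log p/n .$$
Then $Y$ given $X$ is normal with variance $(1+a^2)^{-1}$ and mean
$$\frac a{1+a^2}u^\top W-\frac{a^2}{1+a^2}R(T).$$
Thus $\|g\|\asymp s\log p/n$. The covariance matrix of $(R(T),T,W)$ is within $O(a)$ of the identity in operator norm, so (C2) and (C4) hold. The second moment of the likelihood ratio is
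$$E\exp\Big[a^2u^\top u'\sum_{i=1}^n\{Y_i+R(T_i)\}^2\Big]\le E\exp(Cna^2u^\top u').$$
By (S.10), this tends to one for small $c_0$. Part (2) follows. ∎

For Corollary 3.1, suppose first that $sh^{1/2}=O(1)$. Then $\sqrt{s/n}=O(n^{-1/2}h^{-1/4})$, and
$$s\log p/n=O(h^{-1/2}n^{-3/4})=O\{n^{-1/2}h^{-1/4}(nh)^{-1/4}\}.$$
Since $nh\to\infty$, Theorem 3.1 applies. Conversely, along any subsequence on which $sh^{1/2}\to\infty$, we have $n^{-1/2}h^{-1/4}=o(\sqrt{s/n})$. Theorem 3.2(1), with $\tau$ arbitrary, shows that the risk tends to one along that subsequence. ∎

### S.6 Proof of Theorem 3.3

We match characteristic functions, following Cai and Jin (2010) and Kotekal and Gao (2025). Let $m=2Ls$, $A=I_m$, $z=\mathbf 1/\sqrt m$ and $\sigma=1$. Fix a real Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$. Put
$$\omega=\sqrt{8\log m},\qquad\psi_\omega(x)=\omega\psi(\omega x),\qquad t=\frac1{2L\omega\|\psi'\|_1}.$$
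The function $D=\psi_\omega(\cdot-t)-\psi_\omega$ has integral zero and $\|D\|_1\le1/(2L)$. Define probability measures
$$\nu_0=\frac{\delta_0+D_+\,dx}{1+\|D\|_1/2},\qquad\nu_1=\frac{\delta_t+D_-\,dx}{1+\|D\|_1/2}.$$
Their difference is $(\delta_0-\delta_t)*(\delta_0-\psi_\omega\,dx)/(1+\|D\|_1/2)$. Hence
$$\mathrm{TV}(\nu_0*\varphi,\nu_1*\varphi)\le\|\varphi-\psi_\omega*\varphi\|_1 .$$
The Fourier transform $w$ of $\varphi-\psi_\omega*\varphi$ vanishes on $[-\omega,\omega]$ and satisfies $|w(x)|+|w'(x)|\le C(1+|x|)e^{-x^2/2}$. By Cauchy–Schwarz and Plancherel,
$$\|\varphi-\psi_\omega*\varphi\|_1\le C(\|w\|_{L^2}+\|w'\|_{L^2})\le Ce^{-\omega^2/4}=Cm^{-2}.$$

Under hypothesis $i\in\{0,1\}$, draw $x\sim\nu_i^{\otimes m}$ and put $\theta_i=i\,t\sqrt m$ and $b=x-\theta_iz$. The two laws of $x+N(0,I_m)$ are within $C/m$ in total variation. Each entry of $b$ is nonzero with probability at most $1/(4L)$. Thus $\|b\|_0\le s$ with probability $1-o(1)$, and we condition on this event.

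Now embed this sequence model as in Section S.5, with $X=(T,\zeta,G')$. Then $EXX^\top=I_p$. Condition (C4) holds with order $Ls$, because $\|z-d\|_2^2\ge1/2$ for every $Ls$-sparse $d$. The separation is of order $t\sqrt{m/n}\asymp\sqrt{s/(n\log s)}$. ∎

### S.7 Proof of Proposition 3.1

We use $T,R,G,u$ as in the last part of Section S.5, with $X=(T,W)$.

(1) Fix $u$. Let $W=G+R(T)u$ and $Y=au^\top W+\varepsilon$, where $a=\sqrt s\,\lambda$ and $\varepsilon\sim N(0,1)$. This law belongs to $\mathcal P_0$, and $\|E(XY)\|_\infty=2\lambda$. By Bernstein's inequality, $\max_l|\langle\mathbf x_l,\mathbf Y\rangle_n|<C\lambda$ with probability $1-o(1)$. On this event the Lasso is zero. Its $\ell_2$- and $\ell_1$-errors are $\sqrt s\,\lambda$ and $s\lambda$, as (A1) requires, and its residuals are $e_i=Y_i$.

Since $E(Y\mid T)=aR(T)$, the sum $\sum_{i\ne j}Y_iY_jK_{ij}$ has mean
$$n(n-1)ha^2\Big\{\int R^2f^2+o(1)\Big\}$$
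and variance $O(n^2h+n^3h^2a^2)$. Also $E\sum_{i\ne j}Y_i^2Y_j^2K_{ij}^2=O(n^2h)$. As $nh^{1/2}a^2=sh^{1/2}\log p\to\infty$, the statistic diverges.

(2) Let $W=G+s^{-1/2}R(T)\mathbf 1$ and $a^2=s\log p/(12n)$. For $2s$-sparse $d\in\mathbb R^{p-1}$ we have $s^{-1/2}|\mathbf 1^\top d|\le\sqrt2\|d\|_2$, and
$$\|tR(T)+d_1T+d^\top W\|_P^2=(t+s^{-1/2}\mathbf 1^\top d)^2+d_1^2+\|d\|_2^2$$
for all scalars $t,d_1$. This verifies the weakened conditions, (C2), and (C4) for $g=aR$.

Under the null let $Y=au^\top W+N(0,1-a^2)$ with $u$ random. Under the alternative let $Y=aR(T)+N(0,1)$. The observations are equivalent to $(T,G,Y')$ with $Y'=Y-aR(T)$. Under the alternative these are independent and standard Gaussian. Under the null, given $u$, the only change is that $Y'$ has correlation $a$ with $u^\top G$. By Mehler's formula, the second moment of the likelihood ratio is
$$E(1-a^2u^\top u')^{-n}\le E\exp(2na^2u^\top u'),$$
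which tends to one by (S.10). ∎

### S.8 Proof of Theorem 3.4

(1) Let $\mathbf z=(Z_i)_{i\le n}$ and $V=\operatorname{span}(\mathbf z)$, so that $N\le2s$. Let $\hat\theta$ be a value $t$ of smallest modulus for which $\mathcal B(\mathbf Y-t\mathbf z)$ is not empty, and put $\hat\theta=0$ if there is none.

Apply the first and last paragraphs of the proof of Lemma S.2 to $(Z,X)$. With probability at least $1-\tau-o(1)$, the vector $\boldsymbol\varepsilon$ is admissible, (2.2) holds, and (S.2) holds with $\mathbf g=t\mathbf z$ and $a=|t|$ simultaneously for all $t$. On this event $\beta\in\mathcal B(\mathbf Y-\theta\mathbf z)$, so $\mathcal B(\mathbf Y-\hat\theta\mathbf z)$ is not empty. Apply (S.4) to $\mathbf Y-\hat\theta\mathbf z$, with $\mathbf g=(\theta-\hat\theta)\mathbf z\in V$. It gives $|\hat\theta-\theta|\le Cr_n$.

(2) For $s\ge s_0$, take $\zeta\sim N(0,I_m)$, $Z=z^\top\zeta$ and $X=(A^\top\zeta,G')$, with $G'$ standard Gaussian. Lemma 4.1(i) places this design in $\mathcal Q$. The reduction in Section S.5 shows that the mixtures with $\theta=0$ and with $\theta=c_n\theta_1\asymp\sqrt{s/n}$ are within $\tau+o(1)$ in total variation.

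For $s<s_0$, take $(Z,X)\sim N(0,I_{p+1})$ and $\beta=0$. The laws with $\theta=0$ and $\theta=c\sqrt{s/n}$ have Kullback–Leibler divergence at most $c^2s_0/2$, which is small for small $c$.

For the term $s\log p/n$, use the last construction of Section S.5 with $R(T)$ replaced by an independent standard normal variable $Z$. The coefficient of $Z$ is $-a^2/(1+a^2)$, and the same second moment bound applies. ∎
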